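# Asymptotic thresholds for $k$-CNFs with bounded literal occurrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $(k,p,q)$-formula is a $k$-CNF formula in which each variable has at most $p$ positive and at most $q$ negative occurrences. For given $k$ and $p$, satisfiability jumps from trivial to NP-complete as $q$ passes a threshold. We locate this threshold for large $k$. For $p=1$ we determine it up to a factor $1+o(1)$; its $k$-th root is asymptotic to $k/(e\ln k)$. For $2\le p\le 2^{\gamma k}$ with $\gamma<1$ fixed, we determine it up to a factor that is $2^{O(k)}$ for bounded $p$, $2^{o(k)}$ for growing $p$, and polynomial in $k$ for exponential $p$. This closes the exponential gap between the bounds of Scheder and Zumstein. Minimally unsatisfiable formulas of deficiency one attain the threshold asymptotically for $p=1$, but miss it by an exponential factor for every other $p$ in this range. Finally, we disprove a conjecture of Zhang, Peitl, and Szeider on the smallest unsatisfiable $(k,1,q)$-formulas.

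## 1 Introduction

In a *$(k,p,q)$-formula*, every clause has exactly $k$ distinct literals, and every variable occurs positively in at most $p$ clauses and negatively in at most $q$ clauses. Let $f(k,p)$ be the largest $q$ for which all such formulas are satisfiable. Zhang, Peitl, and Szeider [15] showed that for $k\ge3$ and $p+q\ge 3$, a single unsatisfiable $(k,p,q)$-formula makes $(k,p,q)$-SAT NP-hard. So $f(k,p)$ is the exact boundary between trivial and NP-complete. They determined it for $k=3$.

When only the total number of occurrences of a variable is bounded, the corresponding threshold $f(k)$ of Kratochvíl, Savický, and Tuza [8] is well understood. Gebauer, Szabó, and Tardos [4] proved $f(k)\sim 2^{k+1}/(ek)$. The unbalanced case has remained open even on the exponential scale. For $p=a^k$ with $1<a<\sqrt2$, Scheder and Zumstein [12] proved, up to polynomial factors,
$$\Big(\frac{a^2}{\sqrt{a^2-1}}\Big)^k\le f(k,p)\le\Big(\frac a{a-1}\Big)^k .$$
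As $a\to\sqrt2$, the two bases tend to $2$ and $3.41\ldots$. For $p=1$, they constructed unsatisfiable formulas with $q$ roughly $k!$ [11].

The formulas of [4] belong to the class $\mathrm{MU}(1)$ of minimally unsatisfiable formulas with one more clause than variables. Let $f_1(k,p)$ be the largest $q$ for which $\mathrm{MU}(1)$ contains no $(k,p,q)$-formula. Let $\mu(k,p,q)$ be the least number of clauses of an unsatisfiable $(k,p,q)$-formula, and let $\mu_1(k,p,q)$ be the same minimum within $\mathrm{MU}(1)$. Zhang, Peitl, and Szeider found that $\mu(3,1,q)=\mu_1(3,1,q)$ for $q\ge3$. They conjectured that $\mu(k,1,q)=\mu_1(k,1,q)$ for all $k\ge3$ and $q>f(k)$.

### Contribution

Table 1 summarizes our results on the two thresholds.

| $p$ | $f(k,p)^{1/k}$ | $f_1(k,p)^{1/k}$ |
|---|---|---|
| $p=1$ | $k/(e\ln k)$ | $k/(e\ln k)$ |
| fixed $p\ge2$ | $\Theta(k/\ln k)$, at most $3k/(4e\ln k)$ | $k/(e\ln k)$ |
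| $p\to\infty$, $y=k/\ln p\to\infty$ | $y/(e\ln y)$ | $y$, if $\ln p/\ln k\to\infty$ |
| $p=a^k$, $1<a<\sqrt2$ | $Q(k,p)^{1/k}>2$ | $a/(a-1)$ |
| $p=a^k$, $\sqrt2\le a<2$ | $2$ | $a/(a-1)$ |

*Table 1: The $k$-th roots of the thresholds, up to a factor $1+o(1)$.*

**The threshold for $p\ge2$.** For $2\le p\le2^k$, put
$$b(x)=1-p^{-1/x},\qquad Q(k,p)=\max_{\log_2p\le x\le k}\;p\,b(x)^{-(k-x)},\qquad \varepsilon=\frac{\ln\ln(8p)}{\ln p},$$
where $x$ ranges over the reals.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for $k\ge3$ and $2\le p\le2^k$.*

*(a) If $p+q\le Q(k,p)\,e^{-c\varepsilon k}$, then every $(k,p,q)$-formula is satisfiable.*

*(b) If $q\ge Q(k,p)\,e^{c\varepsilon k}$, then some $(k,p,q)$-formula is unsatisfiable, and $(k,p,q)$-SAT is NP-complete.*

The factor $e^{c\varepsilon k}$ is subexponential when $p\to\infty$, and polynomial when $p$ is exponential in $k$. For bounded $p\ge 2$, the theorem determines $f(k,p)^{1/k}$ only up to a constant factor. The function $Q$ has a transition at $p=2^{k/2}$. In particular, $2^{k/2}$ positive occurrences already bring the threshold down to $2^k$, up to a polynomial factor.

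**One positive occurrence.** For $p=1$ we obtain sharp asymptotics. Put
$$W_k=\max_{j\in\{1,\dots,k\}}\frac{j^{\,k-j+1}}{e\,(k-j+2)} .$$

**Theorem 2.** $W_k-2\le f(k,1)\le f_1(k,1)\le\big(1+O(\ln^2k/k)\big)W_k$.

**The threshold within $\mathrm{MU}(1)$.** Whether $\mathrm{MU}(1)$ attains $f(k)$ is a question discussed in [6, 4], and asymptotically it does. With separate bounds on the two signs, it can be exponentially worse.

**Theorem 3.** *Let $k\to\infty$.*

*(a) If $1\le p\le k^{1/3}$, then $f_1(k,p)^{1/k}\sim k/(e\ln k)$.*

*(b) If $\ln p/\ln k\to\infty$ and $p\le2^k$, then $f_1(k,p)^{1/k}\sim1/(1-p^{-1/k})$.*

*(c) For every $\gamma<1$ there is $\delta>0$ such that $f_1(k,p)\ge(1+\delta)^kf(k,p)$ for all large $k$ and all $2\le p\le2^{\gamma k}$.*

**Smallest formulas.** Let $S_r=\sum_{i=0}^r r!/i!$. Then $S_0=1$, and $S_r=1+rS_{r-1}=\lfloor e\,r!\rfloor$ for $r\ge1$.

**Theorem 4.** *Let $k\ge 3$.*

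*(a) We have $\mu(k,1,q)\ge S_k$ for all $q$, and $\mu(k,1,q)=\mu_1(k,1,q)=S_k$ for $q\ge S_{k-1}$.*

*(b) For every even $k\ge14$, there is $q>f(k)$ with $\mu(k,1,q)<\mu_1(k,1,q)$.*

*(c) There is a sequence $q_k$ such that $\mu(k,1,q_k)\sim S_k$, while $\mu_1(k,1,q_k)$ is finite for large $k$ and $\mu_1(k,1,q_k)/S_k\to\infty$.*

Thus the conjecture of [15] holds for $q\ge S_{k-1}$, but in general it fails by an unbounded factor. Part (a) extends their value $\mu(3,1,q)=16$ for $q\ge5$.

**Structure of the paper.** Section 2 collects the tools. Sections 3 to 6 prove Theorems 1 to 4, in this order.

## 2 Preliminaries

A clause is a set of literals with no complementary pair, and a formula is a set of clauses. Constants in $O(\cdot)$ are absolute. For a hypergraph $H$, we write $\tau(H)$ for the least size of a *transversal*, that is, a vertex set meeting all edges.

**The Local Lemma.** Two clauses *conflict* if one contains a literal whose negation lies in the other. We use two standard forms of the Local Lemma [1, 3, 4].

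**Lemma 5.** *(i) Suppose that each of finitely many events has probability at most $P$ and is mutually independent of all but at most $\Delta$ of the others. If $eP(\Delta+1)\le1$, then with positive probability none of them occurs.*

*(ii) Set the variables of a formula $F$ independently at random. Suppose there are $y_C\in[0,1)$ such that every $C\in F$ is false with probability at most $y_C\prod_D(1-y_D)$, where $D$ ranges over the clauses conflicting with $C$. Then $F$ is satisfiable.*

**Disjunctive splitting.** Let $F_1,F_2$ be variable-disjoint formulas and let $x$ be a new variable. Add $x$ to at least one clause of $F_1$, add $\bar x$ to at least one clause of $F_2$, and take the union. The class $\mathrm{MU}(1)$ consists exactly of the formulas obtained by repeating this operation, starting from the formula whose only clause is empty [2, 6].

A *splitting tree* for $F$ is a finite binary tree whose inner nodes carry distinct variables and whose leaves are the clauses of $F$. The node of $x$ has a *0-edge* labeled $x$ and a *1-edge* labeled $\bar x$. Each clause must be a subset of the labels on its path from the root.

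**Lemma 6.** *Every formula in $\mathrm{MU}(1)$ has a splitting tree. Every formula with a splitting tree has a subformula in $\mathrm{MU}(1)$.*

*Proof.* The first claim restates the characterization above. For the second, suppose that the label of some edge lies in no clause. Replace the subtree rooted at the upper end of that edge by the subtree rooted at its lower end. Once no such edge remains, the tree describes a derivation by disjunctive splitting. ∎

**An estimate.** As $y\to\infty$,
$$\max_{0<t\le1}(1-t)\ln(ty)=\ln\frac{y}{e\ln y}+o(1),\tag{1}$$
and $t\sim1/\ln y$ attains this value. Indeed, for $t=z/\ln y$ the function equals $\ln y-\ln\ln y+\ln z-z+t\ln(1/t)$, and $\ln z-z$ is maximal at $z=1$. The same estimate holds with $\ln(1+ty)$ in place of $\ln(ty)$. In particular, $W_k^{1/k}\sim k/(e\ln k)$.

## 3 The threshold for $p\ge2$

Write $Q=Q(k,p)$ and $L=\ln p$. On $[\log_2p,k]$, the function $b(x)$ decreases from $1/2$, while $x\,b(x)$ increases and is at most $L$. The quantity $\varepsilon$ decreases with $p$, so $p\le 2^k$ gives $\varepsilon k\ge\ln(k+3)$. Hence factors polynomial in $k$ can be absorbed into $e^{O(\varepsilon k)}$.

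### 3.1 Truncating clauses

The following argument optimizes that of Scheder and Zumstein [12, Theorem 2(ii)], who truncate clauses at $k/2$ and remark that other cut-offs do better. We also control the error for small $p$.

*Proof of Theorem 1(a).* Let $x$ attain the maximum in the definition of $Q$, and put $b=b(x)$ and $\eta=(\ln 8p)^{-3}$. Then $\eta\le\min(\varepsilon,1/4)$. Set each variable to true with probability
$$b'=1-(1-b)^{1+3\varepsilon}\le(1+3\varepsilon)b .$$

Call a clause *type I* if it has at least $x$ positive literals, and delete its negative literals. It is then false with probability at most $(1-b')^x=\eta/p$. The other clauses are *type II* and are left unchanged. Since $b\le1-b$, a type II clause with $j<x$ positive literals is false with probability
$$(1-b')^jb'^{\,k-j}\le(1+3\varepsilon)^k(1-b)^xb^{k-x}\le e^{3\varepsilon k}/Q .$$

Apply Lemma 5(ii) with $y_C=2\eta/p$ for type I and $y_C=1/(2k(p+q))$ for type II. Any clause conflicts with at most $k(p+q)$ clauses of type II, and these contribute a factor of at least $1/2$ to the product. Clauses of type I do not conflict with each other, so they satisfy the condition.

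A type II clause conflicts with at most $kp$ clauses of type I, and these contribute at least $e^{-4\eta k}$. So it suffices that
$$\frac{e^{3\varepsilon k}}Q\le\frac{e^{-4\eta k}}{4k(p+q)} .$$
This holds when $p+q\le Qe^{-9\varepsilon k}$. ∎

### 3.2 Guarded pools

A system of positive clauses forces some fraction of its variables to be true. Following Erdős, Scheder and Zumstein [12, Lemma 10] contradict this at once with random negative clauses. We instead use the true variables to switch on a new system of *shorter* positive clauses, which forces a larger fraction, and we repeat. Hoory and Szeider [7] used a construction in stages for the balanced problem.

**Lemma 7.** *Let $1\le j_0\le k$. Suppose that for each integer $j\in[j_0,k]$ there is a $j$-uniform hypergraph $H_j$ with $O(k^2)$ vertices, maximum degree at most $p$, and $\tau(H_j)\ge\beta_j|V(H_j)|>0$. Then there is an unsatisfiable $(k,p,q)$-formula with*
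$$q=O(k^8)\cdot\max\Big\{\beta_{j_0}^{-k},\ \max_{j_0<j\le k}p\,\beta_j^{-(k-j+1)}\Big\}.$$

*Proof.* Replace $H_j$ by $k^2$ disjoint copies of itself. It now has $n=O(k^4)$ vertices, $O(k^4p)$ edges, and $\tau=\tau(H_j)\ge k^2$. Let $r=k-j+1$ if $j>j_0$, and $r=k$ if $j=j_0$.

A random $r$-set of vertices lies in a given transversal with probability at least $\prod_{i<r}(\tau-i)/n\ge\beta_j^r/2$. There are at most $2^n$ transversals. By the union bound, some family $\mathcal R_j$ of at most $\lceil2n\beta_j^{-r}\rceil$ sets of size $r$ has a member inside every transversal.

A *pool of order $j$* is a copy of $H_j$ on new variables, together with a *guard* $G$ consisting of $k-j$ older variables. For each edge $E$, the pool contributes the clause $E\cup\overline G$, where $\overline G$ is the set of negations of the variables in $G$. We build the formula as follows.

1. Start with one pool of order $k$, with empty guard.
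2. For each pool of order $j>j_0$ and each $G$ in its copy of $\mathcal R_j$, create a pool of order $j-1$ with guard $G$.
3. For each pool of order $j_0$ and each $G$ in its copy of $\mathcal R_{j_0}$, add the clause $\overline G$.

Suppose an assignment satisfies this formula. If the guard of a pool is true, then the true variables of that pool form a transversal, and so contain a member of $\mathcal R_j$. By induction, some pool of every order has a true guard. At order $j_0$ this falsifies a clause from step 3.

Every variable occurs positively at most $p$ times. A variable in a pool of order $j>j_0$ occurs negatively at most $|\mathcal R_j|\cdot|E(H_{j-1})|$ times. For order $j_0$ the bound is $|\mathcal R_{j_0}|$. ∎

**Lemma 8.** *For $p\ge2$ and every integer $j\ge\log_2p$, there is a $j$-uniform hypergraph $H$ with $O(j^2)$ vertices, maximum degree at most $p$, and $\tau(H)\ge e^{-O(\varepsilon)}b(j)\,|V(H)|$.*

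*Proof.* If $p$ is bounded by a constant, a single edge suffices, because $1/j\ge b(j)/L$. So let $p$ be large.

Suppose first that $j\le L^3$. Put $n=4j^2$, $\delta=4(\ln L)/L$, and $b=(1-\delta)b(j)$. Bernoulli's inequality gives $1-b\ge(1-b(j))^{1-\delta}$, so $(1-b)^j\ge L^4/p$. A random $j$-subset of $[n]$ misses a given set of size at most $bn$ with probability at least
$$(1-b)^j(1-2j/n)^j\ge L^4/(2p).$$
Choose $m=\lceil2np/L^4\rceil$ such subsets independently as edges. The given set meets all of them with probability at most $e^{-n}$. Hence some choice has $\tau>bn$.

Now split every vertex of degree $d>p$ into $\lceil d/p\rceil$ vertices of degree at most $p$, dividing its edges among them. This does not decrease $\tau$, and it adds at most $mj/p\le3n/L$ vertices. The resulting hypergraph is as required.

If $j>L^3$, start from the hypergraph just obtained for $j'=\lceil L^2\rceil$. Replace each vertex by $w=\lceil j/j'\rceil$ copies, each lying in the same edges, and shrink every edge to size $j$. This multiplies the number of vertices by $w$, does not decrease $\tau$, and does not increase degrees. Since $b(j')\ge(1-1/L)L/j'$ and $wj'\le(1+2/L)j$, we have
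$$b(j')/w\ge e^{-O(1/L)}L/j\ge e^{-O(\varepsilon)}b(j).\qquad∎$$

*Proof of Theorem 1(b).* Let $x_0=\log_2p$ and $j_0=\lceil x_0\rceil$. Apply Lemma 7 to the hypergraphs of Lemma 8. Since $x\,b(x)$ increases, we have $b(j)\ge x_0/(2j)\ge1/(2k)$. Therefore
$$p\,b(j)^{-(k-j+1)}\le2kQ .$$
Also $b(j_0)^{-j_0}\le2^{j_0}(1+1/x_0)^{x_0+1}\le8p$, so $b(j_0)^{-k}\le8Q$. We obtain an unsatisfiable formula with $q\le Qe^{O(\varepsilon k)}$. NP-completeness follows from [15]. ∎

For $p=2$ we record an explicit constant.

**Corollary 9.** $f(k,2)^{1/k}\le(3/4+o(1))\,k/(e\ln k)$.

*Proof.* Take three disjoint sets of size $\lceil j/2\rceil$. Let $H_j$ have their three pairwise unions as edges, each shrunk to size $j$. Then $\tau(H_j)\ge2$, so Lemma 7 applies with $j_0=1$ and $\beta_j=4/(3j+3)$. Now use (1) with $y=3k/4$. ∎

### 3.3 Evaluating the threshold

We have $x/L\le1/b(x)\le1+x/L$. So if $y=k/L\to\infty$, then (1) gives $Q^{1/k}\sim y/(e\ln y)$.

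The choice $x=\log_2p$ shows that always $Q\ge2^k$. Put $u=-\ln(1-b(x))$ and $v=-\ln b(x)$, so that $u\le v$ and $x=L/u$. The term of $Q$ at $x$ is at most $2^k$ if and only if
$$\frac Lu+\frac{k\ln2-L}v\ge k.\tag{2}$$
If $p\ge2^{k/2}$, the left side is at least $\frac{k\ln2}2(\frac1u+\frac1v)\ge k\ln2/\sqrt{uv}$. This is at least $k$, because $\ln b\cdot\ln(1-b)$ is maximal at $b=1/2$. Hence $Q=2^k$.

If $p=a^k$ with $1<a<\sqrt2$, then (2) is an equality at $b=1/2$, and its left side has positive derivative in $b$ there. So $Q^{1/k}$ is a constant greater than $2$. This completes the middle column of Table 1 for $p\ge2$.

## 4 One positive occurrence

Theorem 2 follows from Lemmas 10 and 11.

**Lemma 10.** $f(k,1)\ge W_k-2$.

*Proof.* Let $J$ attain the maximum in $W_k$, and put $r=k-J+2$. Given a $(k,1,q)$-formula, order the positive literals of each clause. Let every clause $C$ draw $Z_C\in[J]$ uniformly and independently. A variable is set to true exactly when it is the $Z_C$-th positive literal of some clause $C$.

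Clauses with at least $J$ positive literals are always satisfied. Every other clause $C$ receives a bad event, which occurs whenever $C$ is false.

- If $C$ has $J-1$ positive literals, the event is that $Z_C=J$ and all $r-1$ variables negated in $C$ are true.
- If $C$ has fewer, fix $r$ variables negated in $C$. The event is that all of them are true.

Discard the impossible events. Each remaining event prescribes the values of $r$ distinct draws, so it has probability $J^{-r}$. Each draw is involved in at most $Jq+1$ events. By Lemma 5(i), the formula is satisfiable if $eJ^{-r}(rJq+1)\le1$, and this holds for $q\le W_k-1$. ∎

**Clause trees.** Let $T$ be a finite rooted tree in which every node $w$ has $d(w)\le k$ children and depth at least $k-d(w)$. We call $d(w)$ the *degree* of $w$, and we regard the edges as variables. The clause of $w$ contains the edges to its children positively, and the last $k-d(w)$ edges of the path from the root to $w$ negatively.

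Every variable occurs positively once. The formula has a splitting tree: at $w$, test the edges to its children in turn, descend along the first true one, and stop at the clause of $w$ if all are false. By Lemma 6, it has a subformula in $\mathrm{MU}(1)$.

In the next construction the degree decreases slowly from $k$ to $0$. The use of a slowly changing parameter follows constructions for independent transversals by Groenland, Kaiser, Treffers, and Wales [5] and by Song and Wang [13]. A related amplification underlies [4].

**Lemma 11.** $f_1(k,1)\le(1+O(\ln^2k/k))W_k$.

*Proof.* List the *rules* $(J,s)$ with $1\le J\le k-1$ and $0\le s\le J-1$, by decreasing $J$ and then by increasing $s$. Append the rule $(0,0)$. The root has $k$ children. Levels $1,\dots,k$ use the first rule, the next $k$ levels use the second rule, and so on.

On a level with rule $(J,s)$, exactly $s$ children of each parent have degree $J-1$, and the other children have degree $J$. This is possible, because for $s\ge1$ the parents have degree at least $J-1\ge s$. The tree ends at the first level with rule $(0,0)$. Levels $1,\dots,k$ have degree $k-1$, so the depth condition holds.

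Fix an edge, let $z$ be its lower end, and let $(J,s)$ be the rule on the level of $z$. We bound the number $\ell$ of negative occurrences of this edge. If $J\le1$, then $\ell\le k$. So let $J\ge2$, put $A=k-J$, and let $N_i$ be the number of descendants of $z$ at distance $i$.

The $k-1$ levels below $z$ use the rule $(J,s)$ or its successor. On these levels all degrees are $J-1$ or $J$, and each parent has $s$ or $s+1$ children of degree $J-1$. This remains true when $s=J-1$ and the successor is $(J-1,0)$.

A descendant $w$ at distance $i$ uses our edge if and only if $d(w)\le k-1-i$. Since $N_i\le J^i$,
$$\ell\le\sum_{i<A}N_i+(s+1)N_{A-1}\le3J^{A-1}+sN_{A-1}.$$
If $J>k/2$, this is at most $2k^{k/2}=o(W_k)$. Let $J\le k/2$. For $1\le i<k$ we have
$$N_{i+1}\le JN_i-sN_{i-1}\le J(1-s/J^2)N_i .$$
Therefore
$$sN_{A-1}\le J^{A-1}\,s\,e^{-s(A-2)/J^2}\le\frac{J^{A+1}}{e(A-2)}\le\frac{A+2}{A-2}\,W_k=(1+O(1/k))W_k .$$

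It remains to bound $J^{A-1}$. For large $k$, the function $j^{k-j-1}$ increases on $[1,k/(2\ln k)]$. So its integer maximizer $j^*$ satisfies $j^*=\Omega(k/\ln k)$, and
$$J^{A-1}\le(j^*)^{k-j^*-1}\le e(k+1)W_k/(j^*)^2=O(\ln^2k/k)\,W_k.\qquad∎$$

## 5 The limits of disjunctive splitting

### 5.1 A construction in $\mathrm{MU}(1)$

We first show that the upper bound of [12] is attained within $\mathrm{MU}(1)$, with no polynomial loss.

**Lemma 12.** *If $p^{-1/k}+q^{-1/k}\le1$, then $\mathrm{MU}(1)$ contains a $(k,p,q)$-formula.*

*Proof.* In the infinite binary tree, give each 0-edge length $u=(\ln p)/k$ and each 1-edge length $v=(\ln q)/k$. Let $X(w)$ be the distance of a node $w$ from the root. To an edge of length $l$ with lower end $z$, attach the interval $[X(z),X(z)+kl)$. The edge is *available* to every node $w$ in the subtree of $z$ for which $X(w)$ lies in this interval.

Consider an initial segment of length $X$ of an infinite path. The intervals of its edges have total length $kX$, and they lie in $[0,X+k\max(u,v))$. For large $X$, some point therefore lies in at least $k$ of them. The last node of the path at or before this point has at least $k$ available edges.

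Cut every path at its first node with at least $k$ available edges. By König's lemma, the remaining tree is finite. Put distinct variables on its inner nodes, and let each leaf be the clause formed by the labels of $k$ available edges. This is a splitting tree.

Since $e^{-u}+e^{-v}\le1$, the leaves $w$ below any node $z$ satisfy $\sum_we^{-(X(w)-X(z))}\le1$. So an edge of length $l$ is available to at most $e^{kl}$ leaves. This number is $p$ for a 0-edge and $q$ for a 1-edge. Now apply Lemma 6. ∎

### 5.2 Lower bounds for splitting trees

We use a counting argument in the style of Rosenfeld [9] and Wanless and Wood [14].

**Lemma 13.** *In the infinite $N$-ary tree, let each node mark at most $m_d$ of its descendants at distance $d$, for each $d\ge1$. If $\sum_dm_d\lambda^{1-d}\le N-\lambda$ for some $\lambda>0$, then some infinite path from the root contains no marked node.*

*Proof.* Let $a_n$ count the nodes of depth $n$ whose path from the root contains no marked node. We show by induction that $a_{n+1}\ge\lambda a_n$. Indeed,
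$$a_{n+1}\ge Na_n-\sum_{d\le n+1}m_da_{n+1-d}\ge\Big(N-\sum_dm_d\lambda^{1-d}\Big)a_n\ge\lambda a_n .$$
So all $a_n$ are positive, and König's lemma gives the path. ∎

**Blocks.** Let $F\in\mathrm{MU}(1)$ be a $(k,p,q)$-formula. Extend its splitting tree to the infinite binary tree by adding dummy nodes below the leaves. Fix a prefix-free set $\mathcal W$ of $N$ binary words of length at most $M$. The nodes reached by concatenations of these words form an $N$-ary *block tree*.

A block node $z$ *owns* the nodes reached from it by proper prefixes of words in $\mathcal W$, together with their variables and literals. It owns at most $MN$ nodes. Every infinite path in the block tree passes through a clause of $F$. For a clause $C$ owned by a block node $z_0$, write $z_1,z_2,\dots$ for the successive ancestors of $z_0$ in the block tree. Each literal of $C$ is owned by some $z_d$.

For an integer $D\ge1$, *marking positive literals at distance $D$* means the following. Whenever such a clause $C$ has a positive literal owned by $z_d$ with $d\ge D$, the node $z_d$ marks $z_{d-D}$. A clause on an unmarked path then has positive literals only from $z_0,\dots,z_{D-1}$. We define the marking of negative literals in the same way.

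*Proof of Theorem 3(a).* The upper bound follows from $f_1(k,p)\le f_1(k,1)$ and Theorem 2. For the lower bound, put
$$M=\lfloor k/\ln k\rfloor,\qquad K=\lceil\sqrt k\,\rceil,\qquad D=k-M-Kp,$$
and let $\mathcal W=\{1,01,\dots,0^{M-1}1\}$. Then $N=M$, and a block node owns at most $M$ variables. We use three kinds of marks.

1. Each block node marks those children whose subtrees contain more than $Kp$ positive occurrences of its variables. It marks at most $M/K$ children.
2. Positive literals are marked at distance $2$. This gives at most $Mp$ marks per node.
3. Negative literals are marked at distance $D$. This gives at most $Mq$ marks per node.

A clause on an unmarked path has at most $M$ literals from $z_0$, at most $Kp$ further positive literals, and at most one negative literal from each of $z_1,\dots,z_{D-1}$. This is fewer than $k$ literals, so no infinite path is unmarked.

Lemma 13 with $\lambda=M(1-3/K)$ now gives
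$$M/K+Mp/\lambda+Mq\lambda^{1-D}>3M/K .$$
For large $k$ we have $Mp/\lambda\le2k^{1/3}\le M/K$. Hence $q>\lambda^{D-1}/K=(k/(e\ln k))^ke^{-o(k)}$. ∎

*Proof of Theorem 3(b).* Put $L=\ln p$ and $b=1-p^{-1/k}$, so that $L/(2k)\le b\le1/2$. Lemma 12 gives $f_1(k,p)<b^{-k}$.

For the lower bound, let $s=\lceil\sqrt{L/\ln k}\,\rceil$ and $M=\lceil s/b\rceil$. Then $s\to\infty$ and $M\ln(4M)=O(sk\ln k/L)=o(k)$. Let $\mathcal W$ consist of the words of length $M$ with exactly $s$ ones. Put $N=\binom Ms$ and $\lambda=N/2$.

The binomial distribution with parameters $M,b$ has mode $s$ and mean at most $s+1/2$. By Markov's inequality, at least half of its mass lies in $[0,2s]$. So $Nb^s(1-b)^{M-s}\ge1/(6s)$, and therefore
$$(M-s)L/k+s\ln(1/b)-\ln(12s)\le\ln\lambda\le s\ln M.\tag{3}$$

Let $D_+$ and $D_-$ be the least integers with $\lambda^{D_+-1}\ge4Mp$ and $\lambda^{D_--1}\ge4Mq$. Mark positive literals at distance $D_+$ and negative literals at distance $D_-$. A node makes at most $MNp$ and $MNq$ marks of these two kinds. The sum in Lemma 13 is thus at most $N/2=N-\lambda$, so there is an unmarked path.

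Each block contributes at most $M-s$ positive and at most $s$ negative literals to the clause on this path. Hence
$$k\le(M-s)D_++sD_-\le2M+\frac{M\ln(4M)+(M-s)L+s\ln q}{\ln\lambda}.$$
Multiply by $\ln\lambda$, apply (3), and divide by $s$. This gives
$$\ln q\ge k\ln\frac1b-\frac{k\ln(12s)}s-3M\ln(4M)=k\ln\frac1b-o(k).\qquad∎$$

### 5.3 The separation

*Proof of Theorem 3(c).* Both thresholds are non-increasing in $p$. Put $P=\lceil k^{\sqrt{\ln k}}\rceil$. We distinguish three ranges.

If $2\le p\le k^{1/3}$, compare Theorem 3(a) with Corollary 9.

If $k^{1/3}\le p\le P$, then Theorem 1 and Section 3.3, applied at $\lfloor k^{1/3}\rfloor$, give $f(k,p)^{1/k}=O(k/\ln^2k)$. Theorem 3(b), applied at $P$, gives $f_1(k,p)^{1/k}\ge(1-o(1))k/\ln^{3/2}k$.

If $P\le p\le2^{\gamma k}$, then $f(k,p)\le Qe^{o(k)}$ and $f_1(k,p)=b(k)^{-k}e^{o(k)}$. For $x=tk$ in the range defining $Q$,
$$\frac1k\ln\big(p\,b(x)^{-(k-x)}\big)=t\ln\frac1{1-b(x)}+(1-t)\ln\frac1{b(x)}\le t\ln2+(1-t)\ln\frac1{b(x)} .$$
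It suffices to show that this falls short of $\ln(1/b(k))$ by a positive constant depending only on $\gamma$.

For $t\ge1/2$, it is at most the average of $\ln2$ and $\ln(1/b(k))$, and $b(k)\le1-2^{-\gamma}<1/2$. For $t\le1/2$, it is at most $\ln(1/b(x))$, and $b(x)\ge1-(1-b(k))^2\ge\frac32b(k)$. ∎

## 6 Smallest $(k,1,q)$-formulas

Let $T_r$ be the formula of width $r$ given by the clause tree whose nodes at depth $i$ have $r-i$ children. It is unsatisfiable, it has $S_r$ clauses, and no variable occurs negatively more than $S_{r-1}$ times. The formula $T_0$ consists of the empty clause. This is essentially the construction of [11], and we first show that it has minimum size.

### 6.1 Lower bounds

**Lemma 14.** *Every unsatisfiable $(k,1,q)$-formula $F$ has at least $S_k$ clauses.*

*Proof.* Let $j(C)$ be the number of positive literals of $C$. Call $D$ a *parent* of $C$ if some variable is positive in $D$ and negative in $C$. Ancestors are defined by transitivity. Put $w(C)=\prod_Dj(D)$, where $D$ ranges over the ancestors of $C$.

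Let every clause with a positive literal pick one of them uniformly and independently. Start with all variables false. Repeatedly take the first false clause, in some fixed order, and set its picked variable to true. Since $F$ is unsatisfiable, this *run* ends at a false clause with $j(C)=0$, which we include in the run. No clause appears twice.

If $C$ appears in the run, then all its ancestors appear earlier, and each has picked a variable determined by $F$ and $C$. So $C$ appears with probability at most $1/w(C)$. Thus $|F|$ is at least the expected total weight of the run, and it suffices to show that every run has weight at least $S_k$.

The first clause has $j=k$ and weight $1=k!/k!$. Consider a later clause $C$ at which $j$ reaches a new minimum $r$, and let $r'>r$ be the previous minimum. A clause $D$ of the run has $k-j(D)$ distinct parents. So $C$ has at least $k-r$ ancestors. The $i$-th of these, in the order of the run, has at most $i-1$ parents, and hence has $j\ge\max(k-i+1,r')$. It follows that
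$$w(C)\ge\frac{k!}{r'!}\,(r')^{r'-r}\ge\sum_{i=r}^{r'-1}\frac{k!}{i!} .$$
The last step uses $n^g\ge\sum_{i=1}^gn(n-1)\cdots(n-i+1)$ for $1\le g\le n$, which follows by induction on $g$. Summing over all new minima, down to $0$, gives $S_k$. ∎

**Lemma 15.** *For all $q$, and all integers $0\le R\le k-1$,*
$$\mu_1(k,1,q)\ge1+k(2S_{k-1}-q)\qquad\text{and}\qquad\mu_1(k,1,q)\ge(R+1)\,k!-kS_Rq .$$

*Proof.* Let $F\in\mathrm{MU}(1)$ have at most one positive occurrence of each variable. Then its clauses can be arranged as the nodes of a rooted tree whose edges are the variables, with two properties. The positive literals of a clause are the edges to its children, and its negated variables lie on its path from the root. This follows by induction on disjunctive splitting: hang the tree of $F_2$, by the new edge $x$, below the unique clause of $F_1$ that receives $x$.

Now let $F$ be a $(k,1,q)$-formula, so that the root has $k$ children. Fix an edge $x$ at the root, and put $\pi=S_R$. Charge every node below $x$ with $1$, plus $\pi$ if its clause contains $\bar x$. A node at depth $k-r$ has at least $r$ children, and at least $r+1$ if it does not contain $\bar x$.

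By induction, the subtree of such a node has charge at least $c_r$, where $c_{-1}=1$ and
$$c_r=1+rc_{r-1}+\min(\pi,c_{r-1}).$$
Summing over the $k$ edges at the root gives $|F|\ge1+k(c_{k-1}-\pi q)$.

For $R=0$ we have $c_r=2S_r$ for $r\ge0$, which yields the first bound. In general $c_r=S_{r+1}$ for $r\le R$. Hence $c_{k-1}\ge S_{R+1}(k-1)!/R!\ge(R+1)(k-1)!$, which yields the second. ∎

### 6.2 Formulas from subcube partitions

In $T_k$, the variables at the root have the most negative occurrences. We spread these over several positive clauses.

Let $\mathcal P$ be a partition of $\{0,1\}^n$ into subcubes of codimension at most $k$. Take $n$ variable-disjoint positive $k$-clauses $B_1,\dots,B_n$. Split each into two halves, labeled $0$ and $1$, of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$.

Consider a subcube in $\mathcal P$ of codimension $c$. For each coordinate $i$ that it fixes, choose a variable from the prescribed half of $B_i$. For every such choice, take a copy of $T_{k-c}$ on new variables, and add the negations of the $c$ chosen variables to all its clauses. Let $F(\mathcal P)$ consist of the clauses $B_i$ and all these copies.

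This is a $k$-CNF formula in which every variable occurs positively once. It is unsatisfiable. Indeed, one true variable from each $B_i$ determines a point of $\{0,1\}^n$, and the subcube containing that point yields a copy of $T_{k-c}$ whose added literals are all false.

We use the partition
$$\mathcal P_1=\{\,10{*},\ {*}10,\ 0{*}1,\ 000,\ 111\,\}$$
and its iterates. Savický and Sgall [10] used iterated partitions of this kind to bound $f(k)$.

*Proof of Theorem 4.* (a) Combine Lemma 14 with the formula $T_k$, which has a subformula in $\mathrm{MU}(1)$.

(b) Let $k$ be even. Each half is prescribed by one subcube of $\mathcal P_1$ of codimension $2$ and by one of codimension $3$. So $F(\mathcal P_1)$ is a $(k,1,q)$-formula with $m$ clauses, where
$$q=\frac k2S_{k-2}+\frac{k^2}4S_{k-3},\qquad m=3+\frac{3k^2}4S_{k-2}+\frac{k^3}4S_{k-3}.$$
By Lemma 15 and the recurrence for $S_r$,
$$\mu_1(k,1,q)-m\ge\frac k4(k^2-14k+16)S_{k-3}+\frac{3k^2}4-2 .$$
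This is positive for $k\ge14$. In this range also $q>2^k>f(k)$.

(c) We construct partitions $\mathcal P_h$ of $\{0,1\}^{3^h}$, with subcubes colored $0$ or $1$, such that each color has measure $1/2$ and each coordinate is fixed on a set of measure $(3/4)^h$. In $\mathcal P_1$, give color $1$ to $10{*}$ and ${*}10$, and color $0$ to the rest.

To obtain $\mathcal P_{h+1}$, substitute disjoint copies of $\mathcal P_h$ for the three coordinates of $\mathcal P_1$. A subcube of $\mathcal P_1$ is replaced by all products of subcubes that have the prescribed colors, taken in the copies it fixes. These products inherit its color. Given either value of a coordinate, $\mathcal P_1$ fixes that coordinate with probability $3/4$. So both properties carry over.

Fix $h$ and let $k\to\infty$. A subcube of codimension $c$ contributes
$$(1+o(1))(k/2)^cS_{k-c}=(1+o(1))2^{-c}S_k$$
clauses. Hence $|F(\mathcal P_h)|\sim S_k$. A variable of $B_i$ is negated in at most a $(2+o(1))/k$ fraction of the clauses coming from subcubes that fix $i$. It therefore has at most $(2+o(1))(3/4)^hS_{k-1}$ negative occurrences. Every other variable has at most $S_{k-2}$.

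Letting $h$ grow slowly with $k$, we obtain $q_k=o((k-1)!)$ with $\mu(k,1,q_k)\sim S_k$. By Theorem 2, $f_1(k,1)=o((k-1)!)$. So we may increase $q_k$, keeping it $o((k-1)!)$, until $\mu_1(k,1,q_k)$ is finite. Lemma 15 then gives $\mu_1(k,1,q_k)\ge(R+1-o(1))\,k!$ for every fixed $R$. ∎

## 7 Conclusion

We have located the jump in the complexity of $(k,p,q)$-SAT up to a factor $1+o(1)$ for $p=1$, and up to a subexponential factor for growing $p\le2^{\gamma k}$. Disjunctive splitting attains the threshold asymptotically for $p=1$, and it is exponentially worse for $2\le p\le2^{\gamma k}$. Even for $p=1$, it need not produce the smallest formulas.

Three questions remain open. For fixed $p\ge2$, we know $f(k,p)^{1/k}$ only up to a constant factor; Lemma 7 suggests that the constant is governed by transversals in hypergraphs of maximum degree $p$. We have not determined $f_1(k,p)^{1/k}$ asymptotically when $p$ is polynomial in $k$ and exceeds $k^{1/3}$. Finally, the least $k$ for which the conjecture of [15] fails lies between $4$ and $14$.
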